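# One wrong atom separates Orthogonal Matching Pursuit from Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soussen, Gribonval, Idier and Herzet proved that Tropp's Exact Recovery Condition (ERC) governs both Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS). Hence, if one of the two never selects a wrong atom on noise-free $k$-sparse inputs, neither does the other. We show that this transfer cannot be extended by a single wrong atom. For $k\ge2$, every pair of positive integers occurs as the worst-case numbers of wrong atoms of OMP and OLS, on dictionaries with coherence arbitrarily close to $1/(2k-1)$. Either algorithm can miss the entire support of some input while the other recovers every $k$-sparse vector within $k+1$ iterations. For OLS, such a failure also occurs on a 2-sparse input, without near ties, in a coherent dictionary with $n$ atoms and $O(k^2\log n)$ rows. We then determine all implications between the partial recovery conditions of OMP and OLS when they are imposed on all supports. Finally, the ERC is sufficient for the rule that divides correlations by the $\alpha$-th power of the projected atom norm if and only if $0\le\alpha\le2$. All results are worst-case and noise-free.

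**Index Terms:** exact recovery condition; Orthogonal Matching Pursuit; Orthogonal Least Squares; delayed recovery; mutual coherence.

## I. Introduction

OMP [3] and OLS [4] build a sparse representation one atom at a time, and both recompute an orthogonal projection after each selection. OMP takes the atom most correlated with the residual. OLS takes the atom that leaves the smallest residual, at a higher cost [5]. Since OLS is optimal over one iteration, it is natural to expect that it cannot be much worse than OMP.

### A. Objective of the paper

The joint analysis of Soussen *et al.* [1] supports this expectation in one regime: on a given support, OMP avoids wrong atoms for all inputs if and only if OLS does. We ask how far this result can be improved. Suppose that OMP is known to make at most one wrong selection on every $k$-sparse input, or to be safe from some iteration onwards. What follows for OLS, and conversely?

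### B. Existing results

Tropp [2] introduced the ERC for OMP and showed that it holds on all supports of size $k$ when the coherence is below $1/(2k-1)$. This threshold is sharp [8]. In [1], the ERC is extended to OLS, and partial conditions are given for the case where $q$ true atoms have been selected. Simulations in [1] show that, on a fixed support, neither partial condition implies the other. On average, however, the OLS condition was met at least about as early as the OMP condition, and much earlier for correlated dictionaries.

Later work extends these conditions to initial supports containing wrong atoms [6] and to decaying coefficients [7]. Sharp or nearly sharp isometry conditions for $k$-step recovery by OLS appear in [12], [13]. Delayed recovery, in which some wrong atoms are tolerated, was pointed out in [9]. Under restricted isometry assumptions, it takes $O(k)$ iterations for OMP [10] and for its weak variants, including OLS [11]. These delayed recovery results derive each guarantee from a hypothesis on the dictionary. They do not say whether the success of one algorithm constrains the other.

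Dictionaries that mislead a greedy algorithm by placing wrong atoms near the input are classical [14], [15]. We use this idea, but our traps must also spare the other algorithm on *every* sparse input. To our knowledge, no such separation was known.

### C. Limits of the joint analysis

Our results are the following.

- The ERC is sufficient for a whole interval of selection rules containing OMP and OLS, and we find its endpoints (Theorem 1).
- The equivalence proved in [1] is the only general relation between the worst-case numbers of wrong atoms of OMP and OLS. This remains true just above the coherence threshold (Theorem 2).
- OLS can fail completely, with clear margins, where OMP loses at most one iteration (Theorem 3).
- Between the partial conditions imposed on all supports, exactly one implication is missing from [1]. It concerns the last two iterations (Theorem 4).

### D. Organization of the paper

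Section II fixes the notation. Section III states the results and gives the short proofs. Section IV contains the examples needed for Theorem 4. The two main constructions are in Appendices A and B.

## II. Notations and prerequisites

A dictionary $A\in\mathbb R^{m\times n}$ has unit-norm atoms $a_i$. Its coherence is $\max_{i\ne j}|\langle a_i,a_j\rangle|$, and $\operatorname{spark}(A)$ is the smallest number of linearly dependent atoms. For an index set $Q$, let $P_Q$ be the orthogonal projector onto $\operatorname{span}(A_Q)$. Put $\tilde a_i=a_i-P_Qa_i$ and $r_Q=y-P_Qy$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The acronym Oxx stands for either OMP or OLS.

### A. Selection rules

For $\alpha\in\mathbb R$, the algorithm $\mathrm O_\alpha$ starts from $Q=\emptyset$. While $r_Q\neq0$, it adds an index maximizing the *score*
$$
|\langle r_Q,a_i\rangle|\,/\,\|\tilde a_i\|^{\alpha}
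$$
among the atoms with $\tilde a_i\ne0$. It outputs the least-squares coefficients on the final set $Q$. OMP is $\mathrm O_0$ and OLS is $\mathrm O_1$ [1], [5]. The rule $\mathrm O_2$ selects the atom that would receive the largest least-squares coefficient in magnitude. All rules coincide at the first iteration.

For $y=Ax$, an atom is *true* if it belongs to the support of $x$, and *wrong* otherwise.

**Definition 1.** $E^{\rm Oxx}(A,k)$ is the largest number of wrong atoms that Oxx selects, over all $k$-sparse $x$ and all ways of breaking ties.

If the true atoms and the selected atoms together are linearly independent, the output equals $x$.

### B. Recovery conditions

Let $A_T$ have full rank, $Q\subsetneq T$ and $j\notin T$. With $\beta=A_T^\dagger a_j$, define
$$
F^\alpha_{T,Q}(a_j)=\sum_{i\in T\setminus Q}|\beta_i|\left(\frac{\|\tilde a_i\|}{\|\tilde a_j\|}\right)^{\alpha},
$$
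and set this factor to $0$ if $\tilde a_j=0$. The ERC holds on $T$ if $\|A_T^\dagger a_j\|_1<1$ for all $j\notin T$. The factors $F^0$ and $F^1$ are the factors $F^{\rm OMP}$ and $F^{\rm OLS}$ of [1].

The next lemma is Tropp's argument, as used in [1], [6].

**Lemma 1.** Let $y\in\operatorname{span}(A_T)$, $Q\subsetneq T$ and $r_Q\ne0$. The score of $a_j$ is at most $F^\alpha_{T,Q}(a_j)$ times the best score in $T\setminus Q$, which is positive. In particular, $a_j$ is not selected next if $F^\alpha_{T,Q}(a_j)<1$.

*Proof.* The residual is a nonzero vector of $\operatorname{span}(A_T)$ orthogonal to the atoms of $Q$. Hence some score in $T\setminus Q$ is positive, and $\langle r_Q,a_j\rangle=\sum_{i\in T\setminus Q}\beta_i\langle r_Q,a_i\rangle$. Apply the triangle inequality. ∎

**Definition 2.** Let $0\le q<k<n$, and assume that any $k+1$ atoms are independent. The condition $U^{\rm Oxx}(q)$ holds if $F^{\rm Oxx}_{T,Q}(a_j)<1$ whenever $|T|=k$, $Q\subset T$, $|Q|=q$ and $j\notin T$.

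This is the condition ERC-Oxx$(A,T,q)$ of [1], imposed on all supports. We use three facts from [1].

- **(S1)** $U^{\rm OMP}(0)$ and $U^{\rm OLS}(0)$ coincide [1, Remark 1].
- **(S2)** $U^{\rm Oxx}(q)$ implies $U^{\rm Oxx}(q')$ for $q\le q'<k$ [1, Lemma 2].
- **(S3)** $U^{\rm OLS}(k-1)$ always holds [1, Theorem 6].

## III. Overview of the results

### A. Selection rules covered by the ERC

The following lemma includes the OLS case, which is proved in [1] through a recursion on $Q$.

**Lemma 2.** If $0\le\alpha\le2$ and $\|A_T^\dagger a_j\|_1<1$, then $F^\alpha_{T,Q}(a_j)<1$ for every $Q\subsetneq T$.

*Proof.* The function $\psi(v)=(1-\|v\|^2)^{\alpha/2}$ is even and concave on the unit ball, with $\psi\equiv1$ for $\alpha=0$. We have $\|\tilde a_i\|^\alpha=\psi(P_Qa_i)$. Since $Q\subset T$, we also have $P_Qa_j=\sum_{i\in T}\beta_iP_Qa_i$. This is a convex combination of the vectors $\pm P_Qa_i$ and $0$. Jensen's inequality gives
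$$
\|\tilde a_j\|^\alpha\ \ge\ \sum_{i\in T\setminus Q}|\beta_i|\,\|\tilde a_i\|^\alpha+(1-\|\beta\|_1).\qquad∎
$$

**Theorem 1 [Range of validity of the ERC].** Let $0\le\alpha\le2$. If $A_T$ has full rank and the ERC holds on $T$, then $\mathrm O_\alpha$ selects only atoms of $T$ for every $y\in\operatorname{span}(A_T)$.

For each $\alpha\notin[0,2]$, there is a $3\times3$ dictionary satisfying the ERC on every support, on which $\mathrm O_\alpha$ selects a wrong atom for some 2-sparse input.

*Proof.* The first statement follows from Lemmas 1 and 2.

For the second, let $t>0$ be small. Take $a_1=e_1$, $a_2=e_2$ and $a_3=(1-2t,\ t,\ \sqrt{4t-5t^2})$. The ERC holds on singletons because the coherence is below 1. The $\ell_1$ norms of the coefficients of $a_1,a_2,a_3$ on the other two atoms are $(1-2t)/(1-t)$, $1/2$ and $1-t$, so it also holds on pairs.

For both inputs $a_1+a_2/2$ and $a_1+a_3/2$, the first selection is $a_1$, after which $\|\tilde a_3\|^2=4t(1-t)$. The ratios of the wrong score to the true score are then, respectively,
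$$
\frac{t}{(4t(1-t))^{\alpha/2}}\qquad\text{and}\qquad\frac{t}{(4t(1-t))^{1-\alpha/2}}.
$$
As $t\to0$, the first diverges if $\alpha>2$ and the second diverges if $\alpha<0$. ∎

### B. Main theorem

**Theorem 2 [All possible numbers of wrong atoms].** Let $k\ge2$ and $\mu>1/(2k-1)$.

1. If any $k$ atoms of $A$ are independent, then $E^{\rm OMP}(A,k)=0$ if and only if $E^{\rm OLS}(A,k)=0$.
2. For all integers $N_1,N_2\ge1$, there is an invertible dictionary with $k+N_1+N_2-1$ atoms and coherence below $\mu$ such that
$$E^{\rm OMP}(A,k)=N_1,\qquad E^{\rm OLS}(A,k)=N_2 .$$
One input attains both maxima. On it, the two algorithms take $k+N_1$ and $k+N_2$ iterations.
3. Choose either of the two algorithms. There is an overcomplete dictionary with coherence below $\mu$ and spark above $2k$ on which, for some $k$-sparse input, the chosen algorithm reaches a zero residual without selecting any true atom. On the same dictionary, the other algorithm recovers every $k$-sparse vector within $k+1$ iterations.

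Statement 1 is the result of [1], [2]. Indeed, if the ERC holds on all supports of size at most $k$, both numbers vanish. If instead $\beta=A_T^\dagger a_j$ has $\|\beta\|_1\ge1$, then the input $(A_T^\dagger)^{t}\operatorname{sgn}(\beta)$ admits a wrong first selection.

Statements 2 and 3 are proved in Appendix A. The range of $\mu$ cannot be enlarged: for $\mu\le1/(2k-1)$, a coherence below $\mu$ forces both numbers to vanish.

### C. Failure of OLS without near ties

The dictionaries of Theorem 2 are small perturbations of one in which many scores are equal. The next result shows that the failure of OLS does not require the scores on the failing input to be close.

**Theorem 3 [OMP loses one iteration, OLS loses the support].** Let $k\ge2$ and $n>m\ge6500\,k^2\ln n$. There is an $m\times n$ dictionary with spark at least $m-1$ and with $a_1\perp a_2$, such that:

1. OMP recovers every $k$-sparse vector and selects at most one wrong atom.
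2. On $y=a_1+a_2$, OLS selects $m-1$ wrong atoms and stops with a zero residual, having selected neither $a_1$ nor $a_2$.
3. On this input, at every iteration of either algorithm, the best true score and the best wrong score differ by a factor of at least $4/3$.

The proof is in Appendix B. This dictionary is highly coherent.

### D. Implications between the partial conditions

**Theorem 4 [Complete list of implications].** Let $k\ge2$ and $0\le q,q'<k$. Over the class of dictionaries with more than $k$ atoms in which any $k+1$ atoms are independent:

1. $U^{\rm OMP}(q)$ implies $U^{\rm OLS}(q')$ if and only if $q=0$, or $q'=k-1$, or $q\le q'=k-2$.
2. $U^{\rm OLS}(q)$ implies $U^{\rm OMP}(q')$ if and only if $q=0$.

The implications for $q=0$, and the one for $q'=k-1$ in statement 1, follow from (S1)–(S3). The counterexamples are in Section IV. By (S2), it remains to prove the following.

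**Lemma 3 [Last two iterations].** $U^{\rm OMP}(k-2)$ implies $U^{\rm OLS}(k-2)$.

*Proof.* Fix $Q$ of size $k-2$. Let $v_1,v_2,v_3$ be the projections of three other atoms, and let $H$ be the inverse of their Gram matrix. The least-squares coefficients of $v_j$ on the other two vectors are $-H_{ij}/H_{jj}$. Applying $U^{\rm OMP}(k-2)$ with each of the three atoms as the wrong one shows that $H$ is strictly diagonally dominant.

Write $v_3=\beta_1v_1+\beta_2v_2+w$ with $w\perp v_1,v_2$. We must show that $|\beta_1|\|v_1\|+|\beta_2|\|v_2\|<\|v_3\|$. After sign changes and a common rescaling, we may assume $\beta_1,\beta_2\ge0$ and $H_{33}=1$. Then $\|w\|=1$, $H_{i3}=-\beta_i$ and $\beta_1+\beta_2<1$.

The inverse Gram matrix of $(v_1,v_2)$ is the Schur complement $K=(H_{il}-\beta_i\beta_l)_{i,l\le2}$. Diagonal dominance gives
$$
K_{ii}>|H_{12}|+\beta_i(1-\beta_i)\ge|H_{12}|+\beta_1\beta_2,\qquad K_{12}\le|H_{12}|-\beta_1\beta_2 .
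$$
Hence $\Delta=\sqrt{K_{11}K_{22}}-K_{12}>2\beta_1\beta_2$. Inverting $K$ gives $\|v_1\|\|v_2\|-\langle v_1,v_2\rangle=1/\Delta$. Therefore
$$
(\beta_1\|v_1\|+\beta_2\|v_2\|)^2=\|\beta_1v_1+\beta_2v_2\|^2+\frac{2\beta_1\beta_2}{\Delta}<\|\beta_1v_1+\beta_2v_2\|^2+1=\|v_3\|^2 .\qquad∎
$$

## IV. Examples where the partial conditions differ

Together with (S2), the three examples below exclude every implication not listed in Theorem 4.

### A. OMP is safe from its second iteration, OLS only in its last two

The first example is a deterministic relative of the hybrid dictionaries of [1]. Here the OMP condition is the one that is met early.

**Example 1.** Let $n>k\ge3$, and let $z,e_1,\dots,e_{n-1}$ be orthonormal. Put $a_0=z$ and
$$
a_i=\frac{\sqrt{c_i}\,z+e_i}{\sqrt{1+c_i}},\qquad c_1=c_2=c_3=k^2,\qquad c_i=k\ \ (i>3).
$$
Then $U^{\rm OMP}(1)$ holds and $U^{\rm OLS}(k-3)$ fails.

*Proof.* Write $\chi_j=\langle a_j,z\rangle\le1$ and $c(T)=\sum_{i\in T}c_i$. For $j\notin T$, we have $A_T^\dagger a_j=\chi_jA_T^\dagger z$. If $0\in T$, this vector has $\ell_1$ norm $\chi_j<1$. Otherwise,
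$$
(A_T^\dagger z)_i=\frac{\sqrt{c_i(1+c_i)}}{1+c(T)}<\frac{c_i+1/2}{1+c(T)} .
$$
Since every $c_i\ge k$, the sum of any $k-1$ of these entries is below 1. This proves $U^{\rm OMP}(1)$.

Now take $T=\{1,\dots,k\}$ and $Q=T\setminus\{1,2,3\}$. Put $c=k^2$ and $\Gamma=1+c(Q)\le c$. Then $\|\tilde a_0\|^2=1/\Gamma$, and $\|\tilde a_i\|^2=(1+c/\Gamma)/(1+c)$ for $i=1,2,3$. Thus
$$
F^{\rm OLS}_{T,Q}(a_0)=\frac{3\sqrt{c(c+\Gamma)}}{3c+\Gamma}>1 .\qquad∎
$$

### B. A guarantee on the last OMP iteration does not transfer

**Example 2.** Take three unit atoms with mutual inner products $-2/5$, and $k-2$ further orthonormal atoms orthogonal to them. Then $U^{\rm OMP}(k-1)$ holds and $U^{\rm OLS}(k-2)$ fails.

*Proof.* Each of the three atoms has coefficients $(-2/3,-2/3)$ on the other two, and all other coefficients vanish. So every factor $F^{\rm OMP}$ with one remaining atom is at most $2/3$. When $Q$ consists of the $k-2$ further atoms, $F^{\rm OLS}=4/3$. ∎

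### C. OLS is safe from its second iteration, OMP at no iteration

**Example 3.** Let $t>0$ be small. Let $b_1,\dots,b_k$ be unit vectors with mutual inner products $1-t$, and let $a_0$ be a unit vector orthogonal to them. Put
$$
a_i=2t\,\sigma_i\,a_0+\sqrt{1-4t^2}\;b_i,\qquad \sigma_i=(-1)^i .
$$
Then $U^{\rm OLS}(1)$ holds and $U^{\rm OMP}(k-1)$ fails.

*Proof.* Consider unit vectors with a common inner product $\rho\in[0,1)$. The coefficients of one of them on $s$ others have $\ell_1$ norm $s\rho/(1+(s-1)\rho)<1$.

For $Q=\{0\}$, the normalized projected atoms are the $b_i$, so all factors $F^{\rm OLS}$ are below 1. For $Q=\{\ell\}$ with $\ell\ge1$, and distinct $i,i'\notin\{0,\ell\}$,
$$
\|\tilde a_i\|^2=2t+O(t^2),\qquad\langle\tilde a_i,\tilde a_{i'}\rangle=t+O(t^2),\qquad\langle\tilde a_0,\tilde a_i\rangle=O(t),\qquad\|\tilde a_0\|\to1 .
$$
The normalized projected atoms therefore tend to a system with common inner product $1/2$, plus one orthogonal vector. By continuity, $U^{\rm OLS}(1)$ holds for small $t$.

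For $T=\{1,\dots,k\}$, the Gram matrix is $G=tI+(1-t)\mathbf 1\mathbf 1^t+O(t^2)$, so $tG^{-1}\to I-\mathbf 1\mathbf 1^t/k$. Hence $A_T^\dagger a_0=2tG^{-1}\sigma\to2(\sigma-\bar\sigma\mathbf 1)$, where the mean $\bar\sigma$ satisfies $|\bar\sigma|\le1/3$. For small $t$, every entry of $A_T^\dagger a_0$ exceeds 1 in magnitude. ∎

## V. Conclusions

The agreement of OMP and OLS under the ERC follows from a concavity property, shared by the rules $\mathrm O_\alpha$ for $0\le\alpha\le2$. It ends with the first wrong atom. Knowing that one algorithm recovers all $k$-sparse vectors in $k+1$ iterations gives no recovery guarantee for the other, even just above the coherence threshold. Apart from the ERC itself, the only uniform partial guarantee that transfers goes from OMP to OLS and covers the last two iterations.

These statements concern worst cases, and the failing inputs may form a narrow set. They are compatible with the better average behavior of OLS reported in [1]. They show that an explanation of that behavior needs further assumptions on the dictionary or on the inputs.

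## Appendix A. Proof of Theorem 2

### A. Construction

Put $\kappa^2=1/(2k-1)$ and $\tau=2/\kappa^2$. The *core* $C$ consists of $k$ unit atoms $a_i$ with mutual inner products $-\kappa^2$, as in the sharpness examples of [6], [8]. Their Gram matrix has eigenvalues $1+\kappa^2$ and $k\kappa^2$. The vector
$$
u=\frac1{k\kappa}\sum_{i\in C}a_i
$$
has unit norm, and $\langle a_i,u\rangle=\kappa$ for $i\in C$.

The *auxiliary* atoms are indexed by $W=\{0\}\cup W_+\cup W_-$, with $|W_+|=N_1-1$ and $|W_-|=N_2-1$. Let $s_j=\pm1$ for $j\in W_\pm$. Take orthonormal vectors $f_j$, $j\in W$, orthogonal to the core, and define
$$
w_0=\kappa(1+\tau\varepsilon)\,u+\nu_0f_0,\qquad
w_j=\kappa(1+s_j\varepsilon)\,u-s_j\tau\varepsilon\,w_0+\nu_jf_j\quad(j\ne0).
$$
Here $\varepsilon\ge0$ is small and $\nu_j>0$ normalizes the atom. For $j\ne0$,
$$
\langle w_j,u\rangle=\kappa\bigl(1+s_j(1-\tau)\varepsilon\bigr)+O(\varepsilon^2),\qquad
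\nu_j^2=1-\kappa^2-2\kappa^2s_j(1-\tau)\varepsilon+O(\varepsilon^2).\tag{1}
$$

The dictionary is invertible. At $\varepsilon=0$, two distinct atoms have inner product $-\kappa^2$ if both are in the core, and $+\kappa^2$ otherwise. The coherence is therefore below $\mu$ for small $\varepsilon$.

### B. Selections that cannot occur

**Lemma 4.** For small $\varepsilon\ge0$, the following hold.

(a) Let $|S|\le k$ and $j\notin S$. The coefficients of atom $j$ on $A_S$ have $\ell_1$ norm below 1, unless $S\cup\{j\}$ consists of the core and one auxiliary atom.

(b) If $T\supseteq C$, $Q\subsetneq T$, $Q\cap C\neq\emptyset$ and $j\notin T$, then $F^{\rm Oxx}_{T,Q}(w_j)<1$.

*Proof.* These are finitely many strict inequalities between continuous functions of $\varepsilon$. It suffices to treat $\varepsilon=0$.

(a) Let $G$ be the Gram matrix. The normal equations $\beta_i=G_{ij}-\sum_{l\in S\setminus\{i\}}G_{il}\beta_l$ give
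$$
|\beta_i|\le\kappa^2\Bigl(1+\sum_{l\ne i}|\beta_l|\Bigr).\tag{2}
$$
Summing over $i$ yields Tropp's bound $\|\beta\|_1\le|S|\kappa^2/(1-(|S|-1)\kappa^2)\le1$.

Suppose $\|\beta\|_1=1$. Then $|S|=k$ and (2) is an equality for every $i$. So each $\beta_i$ is nonzero, and $G_{ij}$ and all the terms $-G_{il}\beta_l$ have the sign of $\beta_i$. With $\sigma_i=\operatorname{sgn}\beta_i$ and $\sigma_j=-1$, we obtain $\sigma_i\sigma_lG_{il}<0$ for all distinct $i,l\in S\cup\{j\}$.

The product of the three inner products in any triple of $S\cup\{j\}$ is thus negative. A triple containing two auxiliary atoms has a positive product. Since $k+1\ge3$, the set $S\cup\{j\}$ contains at most one auxiliary atom, which proves (a).

(b) We have $w_j=\frac1k\sum_{i\in C}a_i+\sqrt{1-\kappa^2}\,f_j$, and $f_j$ is orthogonal to $\operatorname{span}(A_T)$. At most $k-1$ core atoms lie outside $Q$, and $\|\tilde w_j\|\ge\sqrt{1-\kappa^2}$. Both factors are therefore at most $(1-1/k)/\sqrt{1-\kappa^2}$. This is below 1 because $(k-1)(2k-1)<2k^2$. ∎

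### C. Counting the wrong atoms

Fix a small $\varepsilon>0$. Let $S$ be the support of the input, with $|S|\le k$.

*Case 1: $S$ contains at most $k-2$ core atoms, or $|S|<k$.* By Lemma 4(a), the ERC holds on $S$. No wrong atom is selected.

*Case 2: $S$ consists of $C\setminus\{i\}$ and one auxiliary atom.* By Lemmas 1, 2 and 4(a), the first wrong selection can only be $a_i$. After it, Lemmas 1 and 4(b), with $T=S\cup\{i\}$, exclude any other. At most one wrong atom is selected.

*Case 3: $S=C$.* Once a core atom has been selected, Lemmas 1 and 4(b), with $T=C\cup Q$, exclude further wrong selections. It remains to study the initial phase, during which $Q\subseteq W$.

Write $y=\theta u+v$, with $v\in\operatorname{span}(A_C)$ and $v\perp u$. The vector $v$ is orthogonal to all auxiliary atoms. Put $\tilde u=u-P_Qu$ and $R=\|\tilde u\|^2>0$. Then $r_Q=\theta\tilde u+v$, and for $i\in C$,
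$$
\langle r_Q,a_i\rangle=\theta\kappa R+\langle v,a_i\rangle,\qquad\|\tilde a_i\|^2=\kappa^2R+1-\kappa^2 .\tag{3}
$$
Since $\sum_{i\in C}\langle v,a_i\rangle=0$, the best core score is at least $|\theta|$ times the core score for the input $u$. Each auxiliary score is exactly $|\theta|$ times its value for $u$. Hence an auxiliary atom can be selected for $y$ only if it is also a maximizer for $u$ at the same set $Q$.

Consider therefore $y=u$. At $Q=\emptyset$, the score of $w_0$ is $\kappa(1+\tau\varepsilon)$. By (1), it is the unique maximum.

For $0\in Q\subseteq W$ and $j\in W\setminus Q$, we have $\tilde w_j=\kappa(1+s_j\varepsilon)\tilde u+\nu_jf_j$, with $f_j\perp\tilde u$. Thus
$$
\langle\tilde u,w_j\rangle=\kappa(1+s_j\varepsilon)R,\qquad\|\tilde w_j\|^2=\kappa^2(1+s_j\varepsilon)^2R+\nu_j^2 .\tag{4}
$$
Compare (4) with (3). For OMP, the score of $w_j$ minus the core score has the sign of $s_j$. For OLS, it has the sign of
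$$
(1+s_j\varepsilon)^2\|\tilde a_i\|^2-\|\tilde w_j\|^2=(1+s_j\varepsilon)^2(1-\kappa^2)-\nu_j^2=-2s_j\varepsilon+O(\varepsilon^2),\tag{5}
$$
where we used (1) and $\kappa^2\tau=2$. Note that $R$ has cancelled.

On the input $u$, OMP therefore selects $w_0$, then all of $W_+$, then the core. OLS selects $w_0$, then all of $W_-$, then the core. On any other input supported on $C$, their wrong selections lie in these same sets. The maximal numbers of wrong atoms are exactly $N_1$ and $N_2$, which proves statement 2.

### D. Loss of the whole support

Put $s=+1$ if the chosen algorithm is OMP, and $s=-1$ if it is OLS. Fix an $\varepsilon>0$ that is valid above for the dictionary with $k+2$ atoms of sign $s$ and none of sign $-s$.

Now use $M$ atoms of sign $s$, defined by the same formula. Replace their vectors $f_j$ by the vertices of a centered regular simplex, so that
$$
\|f_j\|=1,\qquad\langle f_j,f_l\rangle=-\frac1{M-1},\qquad\sum_jf_j=0 .
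$$
These vectors remain orthogonal to the core and to $f_0$. The dictionary has $k+M+1$ atoms in dimension $k+M$. Any linear dependence involves all $M$ of these atoms, so the spark is at least $M$.

*The other algorithm.* By symmetry, the Gram matrices of $k+2$ atoms are of a bounded number of types. As $M\to\infty$, each type converges to its counterpart with orthonormal $f_j$. For large $M>2k$, the coherence is thus below $\mu$, Lemma 4(a) holds, and Lemma 4(b) holds for $|T|\le k+1$. The scores at $Q=\emptyset$ and $Q=\{0\}$ are unchanged. Cases 1–3 use nothing else for this algorithm, so it selects at most one wrong atom. It recovers the input because the spark exceeds $k+1$.

*The chosen algorithm.* On the input $u$, it first selects $w_0$. Suppose that it has then selected a set $B$ of $b<M$ atoms of sign $s$. The vectors $f_l$, $l\in B$, are independent, so $R>0$. For a remaining atom $j$, the component of $f_j$ orthogonal to them is
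$$
f_j'=f_j+\frac1{M-b}\sum_{l\in B}f_l,\qquad\|f_j'\|\le1 .
$$
It follows that
$$
\tilde w_j=\frac{M}{M-b}\,\kappa(1+s\varepsilon)\,\tilde u+\nu_jf_j',\qquad f'_j\perp\tilde u .
$$
For the same value of $R$, both the OMP score and the OLS score of $w_j$ are at least those given by (4). Formula (3) is unchanged, and the comparisons above do not depend on $R$. The algorithm therefore selects another atom of sign $s$.

After all $M$ of them have been selected, the residual is zero, because their sum is $M\kappa(1+s\varepsilon)u$ plus a multiple of $w_0$. No core atom has been selected. This proves statement 3. ∎

## Appendix B. Proof of Theorem 3

### A. Construction

Let $d=m-2$. We need $n-2$ unit vectors $p_t\in\mathbb R^d$ such that:

- $\langle p_s,p_t\rangle=(1+D_{st})/2$ with $|D_{st}|\le1/(20k)$, for $s\ne t$;
- any $d$ of them are linearly independent;
- they span $\mathbb R^d$ affinely.

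Draw independent vectors $f_t$ uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, the probability that some pair has $|\langle f_s,f_t\rangle|>1/(40k)$ is less than $n^2\exp(-(d-1)/(3200k^2))\le1$. Fix an outcome with no such pair. Take $p_t=(1,f_t)/\sqrt2$ and perturb these points slightly on the sphere into general position. Since $n-2\ge d+1$, all three properties hold.

By the third property,
$$
\sigma=\min_{z_0^2+\|z\|^2=1}\ \max_t\,|z_0+\langle z,p_t\rangle|
$$
lies in $(0,1]$. Choose $0<\lambda\le\sigma/4$ and put $\rho=\sqrt{1-\lambda^2}>0.96$. Identify $\mathbb R^d$ with the last $d$ coordinates of $\mathbb R^m$. The atoms are
$$
a_1=e_1,\qquad a_2=e_2,\qquad w_t=\rho u+\lambda p_t,\qquad\text{where }u=(e_1+e_2)/\sqrt2 .
$$
We call the $w_t$ the *cluster*. A linear dependence must involve at least $d+1$ cluster atoms, so the spark is at least $m-1$.

### B. Least-squares coefficients

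**Lemma 5.** Let $T$ consist of $c\in\{0,1,2\}$ of the atoms $a_1,a_2$ and a set $B$ of at most $k$ cluster atoms. Let $w_j$ be another cluster atom.

(a) If $c\le1$, then $\|A_T^\dagger w_j\|_1<1$.

(b) If $c=2$, then $F^{\rm OMP}_{T,Q}(w_j)<1$ for every nonempty $Q\subsetneq T$.

(c) If $c=0$, then $\|A_T^\dagger a_i\|_1<1$ for $i=1,2$.

*Proof.* Project the cluster orthogonally to the $c$ atoms. Set $D_{tt}=0$. The inner products become
$$
\frac{\lambda^2}{2}\,(\Lambda+\delta_{st}+D_{st}),\qquad\Lambda=1+\frac{(2-c)\rho^2}{\lambda^2}\ge1 .
$$
Let $\xi$ be the vector of coefficients of $w_j$ on $B$, and put $\omega=1-\mathbf 1^t\xi$. The coefficient on each of the $c$ other atoms is $\rho\omega/\sqrt2$.

If $B=\emptyset$, then $\omega=1$. Otherwise, let $K=I+(D_{st})_{s,t\in B}$, $h=K^{-1}\mathbf 1$ and $\zeta=K^{-1}(D_{tj})_{t\in B}$. The normal equations give
$$
\xi=\Lambda\omega\,h+\zeta,\qquad\omega=\frac{1-\mathbf 1^t\zeta}{1+\Lambda\mathbf 1^th}.
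$$
The absolute row sums of $K-I$ are at most $1/20$. Hence $|h_t-1|\le1/19$ and $|\zeta_t|\le1/(19k)$. It follows that
$$
\Lambda\omega\ge\frac{18}{19+20k}\ge\frac3{5k},\qquad\xi_t\ge\Bigl(\frac{18}{19}-\frac5{57}\Bigr)\Lambda\omega\ge\frac\omega2 .
$$
In both cases, $\omega>0$ and every coefficient is at least $\omega/2$. Their sum is $1+(c\rho/\sqrt2-1)\,\omega$. For $c\le1$ this is below 1, which proves (a). For $c=2$ it is below $1+\omega/2$, so omitting any one coefficient proves (b).

For (c), the coefficient vector is $(\sqrt2\rho/\lambda^2)\,h/(1+\Lambda\mathbf 1^th)$. Its entries are positive, and their sum is less than $\sqrt2\rho/(\lambda^2+2\rho^2)<1$. ∎

### C. OMP on an arbitrary sparse input

Let $S$ be the support, with $|S|\le k$. We apply Lemma 1 with $T=S\cup Q$.

- If $S$ contains neither $a_1$ nor $a_2$, then (a) and (c) exclude all wrong selections.
- If $S$ contains both, then (b) excludes all wrong selections after the first iteration.
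- If $S$ contains exactly one, then by (a) the first wrong selection can only be the other. After it, (b) excludes all wrong selections.

At most one wrong atom is selected. Since the spark exceeds $k+1$, the input is recovered.

### D. OLS on $a_1+a_2$

Rescale the input to $y=u$. At the first iteration, the cluster atoms have score $\rho$ and the true atoms have score $1/\sqrt2$. The cluster wins by a factor $\sqrt2\rho>4/3$.

Suppose that $Q$ is a nonempty set of cluster atoms and that $r=r_Q\ne0$. Write $r=r_0u+r'$ with $r'\in\mathbb R^d$, so that $r_0=\|r\|^2$. For any $s\in Q$ and any $t$,
$$
\|r\|\le\|u-w_s/\rho\|=\lambda/\rho,\qquad\|\tilde w_t\|\le\|w_t-w_s\|\le2\lambda .
$$

The direction $e_1-e_2$ is orthogonal to the cluster, so $\|\tilde a_i\|\ge1/\sqrt2$ for $i=1,2$. Since $\langle r,a_i\rangle=\|r\|^2/\sqrt2$, each true score is at most $\|r\|^2$.

On the other hand, by the definition of $\sigma$ and because $\rho\ge\lambda$,
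$$
\max_t|\langle r,w_t\rangle|=\lambda\max_t\bigl|\rho r_0/\lambda+\langle r',p_t\rangle\bigr|\ge\lambda\sigma\|r\| .
$$
Some unselected cluster atom thus has score at least $\sigma\|r\|/2$. It exceeds the true scores by a factor of at least $\sigma\rho/(2\lambda)\ge2\rho>4/3$.

OLS therefore stays in the cluster until the residual vanishes. Representing $u$ with cluster atoms requires a linear dependence among the $p_t$, hence at least $d+1$ atoms. The selected atoms are independent and lie in a space of dimension $d+1$. Exactly $d+1=m-1$ of them are selected.

It remains to check the margins of OMP on this input. Its first iteration is that of OLS and selects some $w_s$. For $T=\{a_1,a_2,w_s\}$, the proof of Lemma 5 gives $\omega=(1-D_{sj})/2\le41/80$. At the next two iterations, every factor $F^{\rm OMP}$ is then at most $\sqrt2\rho\,\omega<3/4$. Lemma 1 completes the proof. ∎
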